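\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sC}{\mathsf C}
\newcommand{\sN}{\mathsf N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Optimal parallelism and the cost of denoising\\ in diffusion language models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of sampling from a diffusion language model is the number of forward passes times the cost of one pass. We study how both factors depend on the corruption process, over all processes that corrupt tokens independently.
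\begin{itemize}
\item Gaussian diffusion samples any distribution with dual total correlation at most $D$ to error $\epsilon$ in $\widetilde O(\sqrt{D/\epsilon})$ expected forward passes, for $D\ge1$ and polynomially accurate scores. Length and vocabulary size enter only through logarithms. Previous bounds in terms of $D$ were linear.
\item No corruption process does better: each needs $\widetilde\Omega(\sqrt D)$ forward passes at constant error.
\item No process is the easiest to denoise. If one-way permutations exist, then for any nontrivial noise channel there is a distribution that is infeasible to denoise under that channel, and easy to denoise under every channel outside an arbitrarily small neighborhood of it.
\end{itemize}
Thus Gaussian diffusion has optimal worst-case parallelism, while masked, uniform and Gaussian diffusion are pairwise incomparable in what they can denoise efficiently.
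\end{abstract}

\section{Introduction}

A diffusion language model is specified by a way of corrupting tokens. A network predicts each clean token from the corrupted sequence, and a sampler turns these predictions into text. Masking, uniform resampling and Gaussian noise are the three common choices. The choice can affect both how often the network is called and how large it must be.

Chen and Wang~\cite{CW} compared the number of calls. They showed that uniform and Gaussian diffusion sample any distribution $q$ on $[S]^d$ in $\widetilde O(\DTC(q)/\epsilon)$ forward passes, where $\DTC$ is dual total correlation. This matches the rate for masked diffusion~\cite{CCL,LZ}. They also found one family, random codes, where uniform and Gaussian diffusion need only $\widetilde\Theta(\sqrt d)$ passes and masked diffusion needs $\widetilde\Omega(d)$. These codes have $\DTC=\Theta(d)$, so the example suggests that the linear rate is not the true one. Their work leaves open this rate, the power of other encodings, and the complexity of denoising. We therefore ask:
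\begin{center}
\emph{Which corruption process needs the fewest forward passes, and is any process the easiest to denoise?}
\end{center}

\paragraph{Framework: denoiser queries.} A \emph{tokenwise corruption process} is any family of channels, indexed by a level $t$, each acting independently on the $d$ tokens. This covers the three processes above, their hybrids, and Gaussian noise on any token embedding. A query is a level and a corrupted sequence, and the answer estimates all $d$ posterior marginals. An oracle has \emph{error} $\eta$ if at every level its expected squared Euclidean error on corrupted samples of $q$ is at most $\eta^2$. For Gaussian diffusion this is the score oracle of~\cite{CW}, up to a rescaling that is polynomial at the levels we use.

\subsection{Result 1: A square-root law for parallelism}

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:i1}
If $\DTC(q)\le D$ with $D\ge 1$, then $\widetilde O(\sqrt{D/\epsilon})$ expected queries to a polynomially accurate Gaussian denoiser suffice to sample $q$ to error $\epsilon$, in total variation or in KL divergence.
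\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:i2}
For every tokenwise corruption process, sampling all $q$ with $\DTC(q)\le D$ to constant error from a polynomially accurate denoiser takes $\widetilde\Omega(\sqrt D)$ expected queries.
\end{theorem}

Padding the masked lower bound of~\cite{CW} with constant tokens shows that masked diffusion needs $\widetilde\Omega(D)$ queries on the same class. So the quadratic gap they found on random codes is the worst-case gap at every value of $D$, and no other tokenwise process can widen it.

Recent work~\cite{CCC,WZ} obtained $\widetilde O(\sqrt d)$ queries for general Gaussian diffusion. In~\cite{CCC} the dimension can be replaced by a covering dimension, which for token data is essentially $\log|\mathrm{supp}\,q|$. This is always at least $\DTC(q)$, and it is $\Theta(d)$ even for independent fair bits. For example, on a mixture of $e^{\sqrt d}$ fully supported product distributions, both earlier bounds give $\widetilde O(\sqrt d)$ queries at constant error. Theorem~\ref{thm:i1} gives $\widetilde O(d^{1/4})$.

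The proof starts from an accounting observation. A step of length $h$ that treats tokens as independent has KL error about $h^2D$, and so total variation error about $h\sqrt D$. Over $1/h$ steps the latter adds up to $\sqrt D$, whatever $h$ is. We design a recursive sampler that refines a step with probability comparable to its total variation error. It does about $\sqrt D$ work at each scale.

This sampler needs likelihood ratios, and the oracle gives only their gradients. Integrating the gradient at a few random points is unsafe, because it can have narrow spikes. We show that the spikes we miss have almost no net effect. To do so we replace a diffusion step by two legs with the same endpoints. One is a circular arc at a fixed noise level, where semiconvexity rules out hidden jumps. The other changes the noise level. For it we prove a supporting-line inequality, which says roughly that critical windows narrower than $\sqrt{\epsilon/D}$ affect only an $\epsilon$ fraction of trajectories.

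\subsection{Result 2: No process is the easiest to denoise}

Query bounds treat the denoiser as given. One might hope that some process is also best in the cost of computing it. This fails for every process.

\begin{theorem}[Informal, see Theorem~\ref{thm:comp}]\label{thm:i3}
Assume one-way permutations exist. Let $W_0$ be a nontrivial channel and $\mathcal F$ a closed set of channels not containing it. Some efficiently samplable distribution has a polynomial-time denoiser with error $e^{-d^{\Omega(1)}}$ under every channel in $\mathcal F$, and no polynomial-size denoiser with small constant error under $W_0$.
\end{theorem}

In particular, each of the eight subsets of $\{$masked, uniform, Gaussian$\}$ is exactly the set of efficiently denoisable processes for some distribution. The construction encodes a commitment and its opening. Only channels close to $W_0$ reveal the first while hiding the second.

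\subsection{Related work}

\paragraph{Query complexity.} Bounds linear in total or dual total correlation appear in~\cite{CCL,LZ,DHW,CW}. Our recursion is closest to the speculative rejection sampling of Anari et al.~\cite{ABC}, who sum total variation errors over a dyadic tree to get $\widetilde O(\sqrt d)$ \emph{parallel rounds}. We need to bound the total number of queries. Estimating log-density differences by randomized integrals of the score comes from~\cite{CCDR}. The samplers of~\cite{CCC,WZ} take a different route, through high-order approximation of the probability flow. They have better dependence on $\epsilon$ and on score error than ours. Theorem~\ref{thm:i2} extends the random code argument of Xun and Price~\cite{XP} to arbitrary channels.

\paragraph{Complexity of denoising.} Ghio et al.~\cite{GDKZ} compared corruption processes on spin glass models by methods of statistical physics. Hardness of Gaussian denoising is studied in~\cite{MV}. Gupta et al.~\cite{GJPPX} made posterior sampling hard using a measurement that reveals the output of a one-way function but not its input. We combine that idea with parity and repetition gadgets in the style of~\cite{SV}.

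\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation. The upper bound, lower bound and computational separation are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:comp}. Two moment calculations are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian diffusion}

Identify $X\sim q$ with its one-hot encoding in $\mathbb R^{Sd}$, and let $Y_t=tX+B_t$ for a Brownian motion $B$. Larger $t$ means less noise. Since $|X|$ is constant, the posterior given $Y_t=y$ is $q$ tilted by $e^{\ip{y,x}}$. Put
\[
\Phi(y)=\log\E e^{\ip{y,X}},\qquad m=\nabla\Phi,\qquad \sC=\nabla^2\Phi .
\]
Then $m$ is the denoiser and $\sC$ is the posterior covariance. In the filtration of $Y$ we have $dY=m\,dt+dW$ and $dm=\sC\,dW$ for a Brownian motion $W$. Given $Y_t$, the earlier path is a Brownian bridge, which can be sampled without queries.

\subsection{Information-theoretic quantities and standard inequalities}

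Total correlation $\TC$ is the KL divergence from a law to the product of its token marginals. Dual total correlation is $\DTC(X)=H(X)-\sum_iH(X_i\mid X_{-i})\le H(X)$. We use two estimates of Chen and Wang. The first follows from their DTC decrement bound, and the second is shown in the proof of their mixture perturbation lemma.

\begin{lemma}[{\cite[Sections 4.1 and 4.3]{CW}}]\label{lem:cw}
\textup{(a)} For $0<s<t$, $\TC(Y_t\mid Y_s)\le(\frac ts e^{3(t-s)}-1)\DTC(q)$.

\textup{(b)} For probability vectors $\alpha,\beta$, the $\chi^2$ divergence between $\sum_a\alpha_aN(e_a,\rho I)$ and $\sum_a\beta_aN(e_a,\rho I)$ is at most $(e^{2/\rho}-1)|\alpha-\beta|^2$.
\end{lemma}

We also use three standard facts.
\begin{itemize}
\item[(F1)] If a vector $U$ is $\sigma^2$-subgaussian about its mean under $\mu$, then $|\E_{\mu'}U-\E_\mu U|^2\le2\sigma^2\KL(\mu'\|\mu)$.
\item[(F2)] A $\sigma^{-2}$-strongly log-concave law is $\sigma^2$-subgaussian. If a set has measure at least $e^{-x}$ with $x\ge1$, its $C\sigma\sqrt x$-neighborhood has measure at least $1-e^{-x}$.
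\item[(F3)] For standard Gaussian $Z$, $\E(\ip{Z,v(Z)}-\dv v(Z))^2\le\E|v|^2+\E\|\nabla v\|_F^2$.
\end{itemize}

\section{Gaussian diffusion can scale with the square root of dual total correlation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Given $\epsilon\in(0,1/2)$, a number $D\ge\DTC(q)$, and a Gaussian denoiser with error at most $(\epsilon/dS)^C$, there is a sampler with $\TV(q,\widehat q)\le\epsilon$ whose expected number of queries is at most
\[
C\sqrt{(1+D)/\epsilon}\;\log^C(dS/\epsilon).
\]
It uses $\mathrm{poly}(dS/\epsilon)$ real arithmetic operations. The same holds with $\KL(q\|\widehat q)\le\epsilon$.
\end{theorem}

Section~\ref{sec:epoch} reduces the problem to a short range of noise levels. Sections~\ref{sec:line} and~\ref{sec:circle} treat the two legs. Section~\ref{sec:cert} combines them into a likelihood ratio estimator, and Section~\ref{sec:sampler} gives the sampler. The oracle is exact until the final proof.

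Assume $D\le d\log S$. Let $N$ be a power of two of order $(dS/\epsilon)^{C_1}$, and set
\[
\Lambda=C_2\log N,\qquad R=C\Lambda^2\sqrt{(1+D)/\epsilon}.
\]
A quantity is \emph{negligible} if it is at most $N^{O(1)}e^{-\Omega(\Lambda)}$ with absolute constants. We take $C_2$ large and then $C_1$ large. The random variables below have moments $N^{O(1)}$, so by Cauchy--Schwarz negligible events contribute negligibly to their expectations.

\subsection{Reduction to one epoch}\label{sec:epoch}

Given a sample of $Y_T$, put $\lambda^2=\min(T,1)/100$ and $T_0=T-2\lambda^2$. Draw $Y_{T_0}$ from the bridge and condition on it. The process $(Y_{T_0+\lambda^2t}-Y_{T_0})/\lambda$ has the form $tX+B_t$, where $X$ now follows the posterior and has tokens $\lambda e_a$ with $\lambda\le1/10$. From now on $X,Y,\Phi,m,\sC$ refer to this rescaled problem. An \emph{epoch} turns a sample of $Y_2$ into a sample of $Y_3$.

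One query gives the product $\nu$ of the token marginals of $X$. Let $\Psi,m_\nu,\sC_\nu$ be its analogues of $\Phi,m,\sC$, and put
\[
\varphi=\Phi-\Psi,\qquad w=\nabla\varphi,\qquad M=\nabla^2\varphi\succeq-I,\qquad K=\E\varphi(Y_8).
\]
Here $e^{\varphi(Y_t)}$ is the likelihood ratio of the true process to the $\nu$-process. So $K=\TC(Y_8)$, and by Lemma~\ref{lem:cw}(a) its average over $Y_{T_0}$ is at most $D$.

Any product prior has posterior covariance at most $\lambda^2I$. Its transition over a time $h\le8$ is therefore $1/(2h)$-strongly log-concave.

Given a point $y_s$ on a path, let $\nu^s$ be the product prior whose posterior marginals at $y_s$ are $m(y_s)$. Let $\Psi^s$ be its potential, normalized by $\Psi^s(y_s)=0$. Write $m^s=\nabla\Psi^s$ and $w^s=m-m^s$.

\begin{lemma}\label{lem:moments}
Let $\cE(t)=\E|w(Y_t)|^2+\E\|M(Y_t)\|_F^2$. Then $\int_0^7\cE\lesssim K$, and for $1\le s\le t\le7$,
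\begin{gather}
\E\ip{w,Y_t/t+m_\nu}^2+\E\,w^\top\sC w\le\cE(t)\qquad\text{(all evaluated at $Y_t$)},\label{eq:stein}\\
\E|w(Y_t)-w(Y_s)|^2+\E|w^s(Y_t)|^2\lesssim\textstyle\int_s^t\cE.\label{eq:incr}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app}.

Since $K$ is only an average, we track the complexity of each trajectory. Let $H$ be the least power of two that is at least $\max(\Lambda,\varphi(Y_6))$, and put $\cH_t(y)=\E[H\mid Y_t=y]$. Then $\E H\lesssim K+\Lambda$. Given $Y_t=y$, the KL divergence between the true and $\nu$-laws of the path up to time $6$ is at most $\cH_t(y)-\varphi(y)$. With (F1), this gives for $t\le5$
\begin{equation}\label{eq:calm}
\varphi(y)\le\cH_t(y),\qquad |w(y)|^2\lesssim\cH_t(y)-\varphi(y).
\end{equation}
Also $\Pr[\varphi(Y_t)<-\Lambda]\le e^{-\Lambda}$.

\subsection{A supporting-line inequality across noise levels}\label{sec:line}

Given $Y_5=v$, the law of $Y_t$ is $N(\frac t5v,\sigma_t^2I)$ with $\sigma_t^2=t(5-t)/5$. Holding the standardized noise fixed defines the map
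\[
\mathcal L^v_{t\to s}(y)=\tfrac s5v+\tfrac{\sigma_s}{\sigma_t}\bigl(y-\tfrac t5v\bigr),\qquad\text{with velocity}\quad \tfrac12\Bigl(\tfrac yt+\tfrac{v-y}{5-t}\Bigr)\ \text{at }s=t.
\]
Call $(t,y,v)$ \emph{regular} if $\phi(s)=\varphi(\mathcal L^v_{t\to s}y)$ satisfies
\begin{equation}\label{eq:regular}
\phi(s)\ge\phi(t)+\dot\phi(t)(s-t)-C_3\Lambda R|s-t|\qquad\text{whenever }|s-t|\le1/R,
\end{equation}
where $C_3$ is a large absolute constant. Let $k_t(\cdot\mid y)$ be the density of $Y_5$ given $Y_t=y$ under $\nu$.

\begin{proposition}\label{prop:line}
For each $t\in[1,4]$ there is a set $\mathcal N_t$ with $\Pr[Y_t\in\mathcal N_t]$ negligible such that the following holds. If $y\notin\mathcal N_t$ and $\cH_t(y)\le4R^2$, then the set of $v$ for which $(t,y,v)$ is not regular has $k_t(\cdot\mid y)$-measure at most $e^{-\Lambda R^2}$.
\end{proposition}

To bound $\varphi$ from below at a new point, we carry the old posterior there and use the Gibbs variational principle. The transport must be exact for the product part of the distribution, which has entropy of order $d$. We construct it first.

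Let $\sN_t$ be the law of $(y,V_0,V)$, where $y$ is $Y_t$ under $\nu$ and $V_0,V$ are independent draws from $k_t(\cdot\mid y)$.

\begin{lemma}\label{lem:flow}
There is a smooth field $U(t,y,V_0,V)$ of linear growth with these properties.
\begin{enumerate}
\item[(i)] Along $y_s=\mathcal L^{V_0}_{t\to s}y$, the flow $\dot V=U$ carries $k_t(\cdot\mid y)$ to $k_s(\cdot\mid y_s)$. Hence the joint flow carries $\sN_t$ to $\sN_s$.
\item[(ii)] Under $\sN_s$ and given $V$, $U$ is centered and $O(\Lambda)$-subgaussian.
\item[(iii)] Given $y,V_0$ with entries $O(\sqrt\Lambda)$, $U$ is $O(\Lambda)$-subgaussian about its mean.
\end{enumerate}
\end{lemma}

\begin{proof}
Tokens are independent, so consider one. Let $h=5-t$ and $x_a=\lambda e_a$. Let $\pi$ be the $\nu$-posterior at $y$, and let $n_x$ be the density of $N(y+hx,hI)$. Then $k=\sum_a\pi_an_{x_a}$, and
\[
\nabla_yk=-\nabla_Vk+\tfrac12\textstyle\sum_{a,b}\pi_a\pi_b(x_a-x_b)(n_{x_a}-n_{x_b})=-\dv_V(k\Gamma),
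\]
for the Stein kernel
\[
\Gamma=I+\sum_{a,b}c_{ab}(x_a-x_b)(x_a-x_b)^\top,\qquad c_{ab}=\frac{h\pi_a\pi_b}{2k}\int_0^1n_{ux_a+(1-u)x_b}\,du .
\]
The integrand is $O(n_{x_a}+n_{x_b})$, so $\sum c_{ab}=O(1)$. The terms $(V-y)/h$ cancel in $\nabla_y\log c_{ab}$, which therefore has norm $O(1)$. Thus $|\dv_y\Gamma|=O(1)$. Define
\[
U=\Gamma\xi-\tfrac12\dv_y\Gamma,\qquad 2\xi=\Bigl(\frac{V_0-y}{h}-m_\nu(y)\Bigr)+\frac{y-tV/5}{\sigma_t^2}.
\]
We have $\partial_tk=-\frac12\Delta_yk-\ip{m_\nu,\nabla_yk}$ and $\nabla_y\log k=(V-y)/h-m_\nu$. Substituting $\nabla_yk=-\dv_V(k\Gamma)$ gives $\partial_tk+\ip{\dot y,\nabla_yk}=-\dv_V(kU)$, which is (i).

Given $V$, the point $y$ is $N(tV/5,\sigma_t^2I)$. The first term of $\xi$ is centered given $(y,V)$. By Gaussian integration by parts, the contribution of the second cancels $\frac12\dv_y\Gamma$ in expectation. So $U$ is centered. Finally $|U-\xi|\lesssim1+\|\xi\|_\infty$. Under either conditioning, $\xi$ is its mean plus a Gaussian vector of covariance $O(I)$ plus a vector of norm $O(1)$. The mean is zero in (ii) and has entries $O(\sqrt\Lambda)$ in (iii). Since $\log S\le\Lambda$, both tail bounds follow.
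\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Split $e^{\varphi(v)}=\sum_jF_j(v)$, where $F_j(v)=\E_\nu[e^{\varphi(Y_6)}1_{H=j}\mid Y_5=v]$. Tilting the $\nu$-transition from $v$ by $e^{\varphi}1_{H=j}\le e^j$ costs at most $j-\log F_j(v)$ in KL and shifts its mean by $\nabla\log F_j(v)$. So (F1) gives a gradient estimate of Hamilton's type~\cite{Ham}:
\begin{equation}\label{eq:ham}
|\nabla\log F_j|^2\lesssim j-\log F_j .
\end{equation}
Draw $y$ from the true law of $Y_t$ and $V_0$ from $k_t(\cdot\mid y)$. Discarding a negligible event, assume $\varphi(y)\ge-\Lambda$ and that $y,V_0$ have entries $O(\sqrt\Lambda)$. Suppose $\cH_t(y)\le4R^2$, and fix $s$ with $\delta=|s-t|\le1/R$.

\paragraph{Variational bound.} The true posterior of $(H,Y_5)$ is $\mu(j,V)=e^{-\varphi(y)}F_j(V)k_t(V\mid y)$. Let $\mu_s$ be its image under the flow $V\mapsto V_s$. For any vector $z$ we have $e^{\varphi(y_s+z)}=\sum_j\int F_j\,k_s(\cdot\mid y_s+z)$. Jensen's inequality under $\mu_s$ gives
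\begin{equation}\label{eq:var}
\varphi(y_s+z)\ge\varphi(y)-\E_\mu\log\frac{F_j(V)}{F_j(V_s)}+\E_{\mu_s}\log\frac{k_s(\cdot\mid y_s+z)}{k_s(\cdot\mid y_s)} .
\end{equation}
The last term is at least $\ip{\bar w_s,z}-2|z|^2$, where $\bar w_s=(\E_{\mu_s}V-\E_{k_s}V)/(5-s)$ and $\bar w_t=w(y)$. The flow preserves the KL divergence from the $V$-marginal of $\mu_s$ to $k_s$, and this is $O(R^2)$. By (F1) and Lemma~\ref{lem:flow}(iii), $|\E_{\mu_s}U-\E_{k_s}U|\lesssim\sqrt\Lambda R$. Hence $|\bar w_s-w(y)|\lesssim\sqrt\Lambda R\delta$.

\paragraph{The loss in one class.} Fix $j$ with $p_j=\Pr[H=j]\ge e^{-\Lambda}$; the other classes have negligible total mass. Put $\sN^j_s=F_j(V)\sN_s/p_j$. Let $A$ be any event determined by $(y,V_0)$ with $\sN^j_t(A)\ge e^{-\Lambda}$. Let $\varrho_s$ be the image of $\sN^j_t(\cdot\mid A)$ under the joint flow, and put $h(s)=\KL(\varrho_s\|\sN^j_s)$. Since $\KL(\varrho_s\|\sN_s)$ is constant,
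\[
h(s)-h(t)=\E_{\varrho_t}\log\frac{F_j(V)}{F_j(V_s)},\qquad \dot h=-\E_{\varrho_s}\ip{\nabla\log F_j(V),U}.
\]
Since it is also nonnegative, $\E_{\varrho_s}[-\log F_j]\le h+\Lambda$. So \eqref{eq:ham} gives $\E_{\varrho_s}|\nabla\log F_j|^2\lesssim j+h$. By Lemma~\ref{lem:flow}(ii), (F1) and the chain rule, $\E_{\varrho_s}|\E_{\varrho_s}[U\mid V]|^2\lesssim\Lambda h$. Therefore
\[
|\dot h|\lesssim\sqrt{\Lambda h(j+h)} .
\]
As $h(t)\le\Lambda\le j$ and $\delta\le1/\Lambda$, this yields $h\lesssim j$ and then $h(s)-h(t)\le C\Lambda(\delta\sqrt j+\delta^2j)$.

Now take $A$ to be the event that the conditional mean of $\log(F_j(V)/F_j(V_s))$ given $(y,V_0,j)$ exceeds this bound. It follows that $\sN_t^j(A)<e^{-\Lambda}$. Average over $j$ and apply Markov's inequality to the exceptional contributions. Outside a negligible set of $(y,V_0)$, the loss in \eqref{eq:var} is at most a negligible amount plus
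\[
C\Lambda\bigl(\delta\sqrt{\cH_t(y)}+\delta^2\cH_t(y)\bigr)\lesssim\Lambda R\delta .
\]

\paragraph{Enlargement.} Take a union bound over $s$ in a grid of mesh $N^{-O(1)}$ through $t$. For $y$ outside a negligible set $\mathcal N_t$, a set of $V_0$ of measure at least $1/2$ then satisfies, for all grid points $s$ and all $z$,
\[
\varphi(\mathcal L^{V_0}_{t\to s}y+z)\ge\varphi(y)+\ip{w(y),z}-3|z|^2-C\Lambda R\delta .
\]
By (F2), all $v$ outside a set of measure $e^{-\Lambda R^2}$ have the form $V_0+u$ with such a $V_0$ and $|u|\lesssim\sqrt\Lambda R$. Replacing $V_0$ by $v$ adds $z=(\frac{s-t}{2(5-t)}+O(\delta^2))u$. Since $|w(y)|\lesssim R$, we get $\phi(s)\ge\phi(t)+\alpha(s-t)-C\Lambda R\delta$ on the grid, for some number $\alpha$. We have $|\ddot\phi|\le N^{O(1)}$, so for a fine enough mesh the two neighbors of $t$ force $|\alpha-\dot\phi(t)|\lesssim\Lambda R$. Interpolating between grid points gives \eqref{eq:regular}.
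\end{proof}

\subsection{Integrating along a circle}\label{sec:circle}

At a fixed noise level we use the Maurey--Pisier rotation~\cite{Pis}. The next lemma says that for a semiconvex function, the gradients we observe certify the accuracy of the integral, however large the gradient is elsewhere.

\begin{lemma}\label{lem:circle}
Let $\psi$ be smooth, with $\nabla^2\psi\succeq-\eta I$, $\eta\gtrsim1/N$ and $|\nabla\psi|\le N^{O(1)}$. Let $Z,Z'$ be independent standard Gaussians and $\Delta=\psi(Z')-\psi(Z)$.
\begin{enumerate}
\item[(a)] Except with negligible probability, $|\Delta|\lesssim\sqrt\Lambda\,(\eta\Lambda+|\nabla\psi(Z)|+|\nabla\psi(Z')|)$.
\item[(b)] For $n\le N^4$, $O(n)$ gradient evaluations give an interval $I_n$ that contains $\Delta$ except with negligible probability, and
$\E|I_n|\lesssim\frac{\Lambda^2}{n}\bigl(\eta\Lambda+(\E|\nabla\psi(Z)|^2+\E\|\nabla^2\psi(Z)\|_F^2)^{1/2}\bigr)$.
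\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_s=Z\cos\frac{\pi s}2+Z'\sin\frac{\pi s}2$ and $\chi(s)=\frac d{ds}\psi(Z_s)$ for $s\in[0,1]$. The velocity $\dot Z_s$ is Gaussian and independent of $Z_s$.

Fix one of the $O(\log N)$ levels $G=2^l\eta\Lambda$ with $l\ge0$, and let $\mathcal G=\{|\nabla\psi|\le G\}$. If $\Pr[Z\in\mathcal G]<e^{-\Lambda}$, discard the event $Z\in\mathcal G$. Otherwise consider the McShane-type extension
\[
\psi_G(z)=\max_{z'\in\mathcal G}\bigl[\psi(z')-G|z-z'|-\eta|z-z'|^2\bigr].
\]
By semiconvexity $\psi_G\le\psi$, with equality on $\mathcal G$. So the gradients agree almost everywhere on $\mathcal G$.

Let $x$ be the distance from $z$ to a maximizer and $r$ the distance from $z$ to its nearest point in $\mathcal G$. The values of $\psi$ at these two points differ by at most $G(x+r)+\frac\eta2(x+r)^2$. Maximality then gives $\eta x^2\lesssim Gr+\eta r^2$. Thus $|\nabla\psi_G(z)|\le G+2\eta x\lesssim G+\eta r$. By (F2), $r\lesssim\sqrt\Lambda$ at $z=Z_s$ except with negligible probability.

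Let $\chi_G$ be $\frac d{ds}\psi_G(Z_s)$ clipped at $CG\sqrt\Lambda$. For each $s$ the clipping is active with negligible probability. So if $Z,Z'\in\mathcal G$, then $\int\chi_G=\Delta$ up to a negligible error, outside a negligible event. The least level with $Z,Z'\in\mathcal G$ gives (a).

For (b), draw $s_i,s_i'$ independently and uniformly from $[\frac{i-1}n,\frac in]$. Let $\widehat G$ be $\eta\Lambda$ plus the largest gradient norm at these points and at the two endpoints. Define
\[
I_n=\frac1n\sum_i\chi(s_i)\ \pm\ \frac{C\Lambda}{n}\Bigl[\widehat G\sqrt\Lambda+\Bigl(\sum_i(\chi(s_i)-\chi(s_i'))^2\Bigr)^{1/2}\Bigr].
\]
For each fixed level, the same interval built from $\chi_G$ and $G$ contains $\int\chi_G$ except with probability $O(e^{-\Lambda})$. This is Bernstein's inequality, together with a Chernoff lower bound on the sum of squares, whose mean is twice the total variance. For the least level above $\widehat G$ we have $\chi=\chi_G$ at every sampled point, outside a negligible event. This proves coverage.

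Finally, $\widehat G\le\eta\Lambda+|\nabla\psi(Z)|+\int|\nabla^2\psi(Z_s)\dot Z_s|\,ds$, and the square root is at most $\int|\dot\chi|$. Up to a constant factor, $\dot\chi(s)$ has the law of
\[
\bigl(Z'^\top\nabla^2\psi(Z)Z'-\operatorname{tr}\nabla^2\psi(Z)\bigr)+\bigl(\operatorname{tr}\nabla^2\psi(Z)-\ip{Z,\nabla\psi(Z)}\bigr).
\]
The first term has variance $2\E\|\nabla^2\psi\|_F^2$, and (F3) bounds the second.
\end{proof}

\subsection{Certifying and estimating likelihood ratios}\label{sec:cert}

Let $r_t=\sqrt{t/(5-t)}$ and use $\log r_t^2$ as a clock. In this clock, take a root interval of length $\log6$ whose left end is uniform in $[-\log4,-\log\frac32]$. In time, it contains $[2,3]$ and lies in $[1,4]$. Bisect it in the clock until there are $N$ leaves. A \emph{path} is a sequence of points $y_t$ at the resulting grid times.

Let $J=[a,b]$ be a node with clock midpoint $c$ and children $J_1,J_2$. We use four laws on paths up to time $b$:
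\begin{center}
\begin{tabular}{ll}
$\sP_J$: true until $a$, then following $\nu^a$; & $\sP'_J$: true until $c$, then following $\nu^a$;\\
$\sP''_J$: true until $c$, then following $\nu^c$; & $\sQ_J$: true until $b$.
\end{tabular}
\end{center}
The log-likelihood ratio of $\sQ_J$ to $\sP_J$ is $\ell_J=\Phi(y_b)-\Phi(y_a)-\Psi^a(y_b)$. It equals $\ell_{J_1}+\ell_*+\ell_{J_2}$, where $\ell_*=\log(d\sP''_J/d\sP'_J)$ is computable from $m(y_a)$ and $m(y_c)$. Put
\[
\zeta_J^2=|J|\textstyle\int_J\cE+|J|^2\bigl(\cE(a)+\cE(c)+\cE(b)\bigr).
\]
By \eqref{eq:incr}, Girsanov's theorem and Pinsker's inequality, the four laws are within $O(\zeta_J)$ in total variation.

A path is \emph{calm at $t$} if $\cH_s(y_s)\le R^2$ at all grid times $s\le t$. The process $\tau_t=\min(\cH_t(Y_t)/R^2,4)$ is a supermartingale. With $\Pi(t)=\E[8\tau_t-\tau_t^2]\ge0$, it follows that
\begin{equation}\label{eq:cross}
\E(\tau_t-\tau_s)^2\le\Pi(s)-\Pi(t)\qquad(s\le t).
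\end{equation}
Define an error budget and a work budget for $J$:
\[
\beta_J=\Pr[\text{calm at $a$ but not at $b$}]+\Pi(a)-\Pi(b)+N^{-2},\qquad \gamma_J=R|J|+\zeta_J+\beta_J .
\]
Let $\bar\beta_J,\bar\gamma_J$ be their sums over $J$ and its leftmost descendants. Over one level of the tree, the $\beta_J$ sum to $O(\E H/R^2+1/N)$ by Doob's inequality and telescoping. Averaged over the root position, the $\zeta_J$ sum to $O(\sqrt K)$ by Cauchy--Schwarz. Hence, on that average,
\begin{equation}\label{eq:budget}
\sum_J\bar\beta_J\lesssim\frac{\Lambda^2(K+\Lambda)}{R^2},\qquad\sum_J\bar\gamma_J\lesssim\Lambda^2\Bigl(R+\frac KR\Bigr).
\end{equation}

\paragraph{The two legs.} Each node has an independent random seed, fixed for the epoch. For an internal node, use it to continue the $\nu^c$-process from $y_b$ to a point $V$ at time $5$. Put $\theta_s=\mathcal L^V_{b\to s}y_b$ and $\phi(s)=\varphi(\theta_s)$. Let $\rho=r_a/r_c=r_c/r_b$. Under $\sP''_J$, the Brownian bridge from $y_c$ to $V$ gives
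\begin{equation}\label{eq:leap}
\frac{\theta_s}{\sigma_s}=\rho\frac{y_c}{\sigma_c}+\frac{r_s-r_a}{\sqrt5}V+\sqrt{1-\rho^2}\,Z',
\end{equation}
where $Z'$ is standard Gaussian and independent of $(y_a,y_c,V)$.

At $s=a$ the term in $V$ vanishes. So $y_a=\frac acy_c+\varsigma Z$ and $\theta_a=\frac acy_c+\varsigma Z'$ are \emph{independent noisings of $y_c$}, with $\varsigma^2=a(c-a)/c\le|J|$. Apply Lemma~\ref{lem:circle} with $\eta=|J|$ to $\psi(z)=\varphi(\frac acy_c+\varsigma z)-\varsigma\ip{w(y_c),z}$. Passing from $y_a$ to $\theta_a$ and then to $\theta_b=y_b$, we obtain
\[
\ell_J=\tilde\ell+\Delta+\Delta',\qquad \Delta'=\int_a^b(\dot\phi(s)-\dot\phi(a))\,ds,
\]
with the computable term $\tilde\ell=\ip{w(y_c),\theta_a-y_a}+|J|\dot\phi(a)+\Psi(y_b)-\Psi(y_a)-\Psi^a(y_b)$.

\paragraph{The certificate.} For an internal node, let $G_J=\min\{1,\,G_{J_1}+12(g_1+g_2+g_3+g_4)\}$, where
\begin{align*}
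g_1&=\Lambda^2R|J|+|\ell_*|, & g_2&=|\tilde\ell|+\Lambda\sqrt{|J|}\bigl(|w(y_a)-w(y_c)|+|w(\theta_a)-w(y_c)|\bigr),\\
g_3&=\Lambda\sqrt{|J|}\,|w^c(y_b)|, & g_4&=|J|\,|\dot\phi(b)-\dot\phi(a)| .
\end{align*}
For a leaf, use the seed to draw $\lceil\Lambda\rceil$ endpoints $y^{(i)}$ from $\sP_J(\cdot\mid y_a)$, and let
\[
G_J=\min\bigl\{1,\ |J|+\Lambda^2\sqrt{|J|}\max\nolimits_i|w^a(y^{(i)})|\bigr\}.
\]
Computing any $G_J$ takes $O(\Lambda)$ queries.

\begin{proposition}\label{prop:cert}
Restrict to paths that are calm at $a$, and average over the seeds.
\begin{enumerate}
\item[(a)] Under each of $\sP_J$ and $\sQ_J$, outside an exceptional event of probability $O(\bar\beta_J)$, $G_J<1$ implies $|\ell_J|\le G_J/4$.
\item[(b)] Under each of these laws, $\E G_J\le\Lambda^{O(1)}\bar\gamma_J$.
\item[(c)] For internal $J$ with $G_J<1$ there is a randomized estimate $\hat\ell$ of $\ell_J$ with $|\hat\ell|\le G_J/4$. Integrated under $\sQ_J$ over nonexceptional paths with $G_J<1$, its absolute bias is $O(\beta_J)$, and $G_J$ times its expected number of queries is at most $\Lambda^{O(1)}\bar\gamma_J$.
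\end{enumerate}
\end{proposition}

We need two more lemmas. The first is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:slope}
$\E_{\sP''_J}\min(1,g_4)\lesssim\zeta_J$.
\end{lemma}

Call $y_c$ \emph{covered} if $\sP''_J(\ell_{J_2}<-4\mid y_c)\le e^{-\Lambda}$. Let $A_l=\{\ell_{J_2}\ge l,\ g_3\le1\}$.

\begin{lemma}\label{lem:cover}
If $|J|\le\Lambda^{-2}$, then $\sQ_J(A_4)$ and $\sP''_J(A_{-3},\ y_c\text{ not covered})$ are negligible.
\end{lemma}

\begin{proof}
Fix $y_c$. As a function of $y_b$, $\ell_{J_2}$ has gradient $w^c$ and Hessian at least $-I$. Suppose $\sP''_J(A_l\mid y_c)\ge e^{-2l_+-\Lambda}$. By (F2), with probability $1-e^{-\Lambda}$ the point $y_b$ is within $C\sqrt{|J|(l_++\Lambda)}$ of $A_l$, and then $\ell_{J_2}\ge l-l_+/2-1$. For $l=-3$ this says that $y_c$ is covered. For $l\ge4$ it contradicts $\E e^{\ell_{J_2}}=1$. So $\sQ_J(A_4)\le\sum_{l\ge4}e^{l+1}e^{-2l-\Lambda}$.
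\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
\textbf{Leaves.} Let $\sC_o$ be $\sC(y_a)$ with its diagonal blocks removed, and let $z=y_b-y_a$. By Taylor's theorem,
\[
\ell_J=\tfrac12z^\top\sC_oz+O(d^2|z|^3),\qquad w^a(y_b)=\sC_oz+O(d^2|z|^2).
\]
Under either law, $z$ is $N(0,|J|I)$ plus a vector of norm at most $|J|\sqrt d$. As $\operatorname{tr}\sC_o=0$, the Hanson--Wright inequality gives $|\ell_J|\le C\Lambda|J|\|\sC_o\|_F+N^{-4/3}$ outside a negligible event. Each seed sample has $|w^a|\ge\Omega(\sqrt{|J|}\|\sC_o\|_F)-N^{-5/6}$ with constant probability. This proves (a). It also shows that
\begin{equation}\label{eq:leaf}
\E_{\sP_J}|e^{\ell_J}-1-\ell^\circ|\le N^{-5/4},\quad\text{where $\ell^\circ$ is $\tfrac12\ip{w^a(y_b),z}$ clipped at $G_J/2$.}
\end{equation}
Part (b) follows from \eqref{eq:incr} and $\TV(\sP_J,\sQ_J)\lesssim\zeta_J$.

Now let $J$ be internal. We may assume $\Lambda^2R|J|\le1$, since otherwise $G_J=1$ and all claims are immediate.

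\paragraph{Regularity under $\sP''_J$.} Call $s\in J$ regular if $(s,\theta_s,V)$ is. Relative to the $\nu$-process, the path together with $V$ has density $e^{\varphi(y_c)}$ times the ratio of the $\nu^c$- and $\nu$-densities of $V$ given $y_c$. Restricted to paths that are calm at $c$ with $\varphi(y_c)\ge-\Lambda$, this density has second moment $e^{O(R^2)}$, by \eqref{eq:calm} and Lemma~\ref{lem:cw}(b). Under $\nu$, $(\theta_s,V)$ has the law of $(Y_s,Y_5)$. So Proposition~\ref{prop:line} and Cauchy--Schwarz show that, outside a negligible event,
\begin{equation}\label{eq:irr}
\text{calm at $c$ and $s$ irregular}\quad\Longrightarrow\quad\theta_s\in\mathcal N_s\ \text{ or }\ \cH_s(\theta_s)>4R^2 .
\end{equation}
The pair $(\theta_a,y_c)$ has the true law of $(Y_a,Y_c)$. By \eqref{eq:cross}, the left side of \eqref{eq:irr} has probability $O(\beta_J)$ for $s=a$.

For general $s$, put $u=(r_s-r_a)/(r_b-r_a)$ and, with a fresh standard Gaussian $Z''$, define
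\[
\frac{\tilde\theta_s}{\sigma_s}=(1-u)\rho\frac{y_c}{\sigma_c}+u\frac{y_b}{\sigma_b}+\sqrt{(1-u^2)(1-\rho^2)}\,Z''.
\]
By \eqref{eq:leap}, $(y_c,\tilde\theta_s)$ and $(y_c,\theta_s)$ have the same law under $\sP''_J$. Under $\sQ_J$, $(\tilde\theta_s,y_b)$ has the law of $(Y_s,Y_b)$: given $Y_5$, the means and variances agree, and the correlation is $\rho^2+u(1-\rho^2)=r_s/r_b$. For covered $y_c$ we have $\sP''_J\le e^4\sQ_J$ up to negligible mass. Applying \eqref{eq:cross} to $(c,b)$ and $(s,b)$ gives
\begin{equation}\label{eq:irr2}
\sP''_J(\text{calm at $c$, $y_c$ covered, $s$ irregular})\lesssim\beta_J\qquad\text{for each }s\in J.
\end{equation}

Let $\mathcal B$ be the union of the following events: the path is not calm at $c$; $a$ is irregular; Lemma~\ref{lem:circle}(a) fails; $A_{-3}$ holds and $y_c$ is not covered; $y_c$ is covered and $b$ is irregular. We have shown that $\sP''_J(\mathcal B)\lesssim\beta_J$.

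\paragraph{Proof of (a).} Discard the exceptional event of $J_1$. Where $G_{J_1}+12g_1<1$ we have $|\ell_{J_1}|,|\ell_*|\le1$, so $\sP_J\le e^2\sP''_J$. Where $g_3\le1$ we have $\sQ_J\le e^4\sP''_J$ outside $A_4$. So under either law we may discard $\mathcal B$ on the corresponding set, at cost $O(\beta_J)$.

Suppose $G_{J_1}+12(g_1+g_2)<1$. Then $|\Delta|\le g_1+g_2$, and regularity of $a$ gives $\Delta'\ge-g_1$. Hence $\ell_J\ge-1$ and $\ell_{J_2}\ge-3$. If moreover $G_J<1$, then $A_{-3}$ holds, so $y_c$ is covered and $b$ is regular. Regularity of $b$ gives $\Delta'\le g_1+g_4$. Thus each of $|\tilde\ell|,|\Delta|,|\Delta'|$ is at most $g:=G_J/12$.

\paragraph{Proof of (b).} Since the four laws are $O(\zeta_J)$-close, we may bound each $\E\min(1,g_i)$ under any of them. Truncated at $1$, both $|\ell_*|$ and $|\ell_J|$ have mean $O(\zeta_J)$. The gradient terms are bounded by \eqref{eq:incr}, and $g_4$ by Lemma~\ref{lem:slope}. It remains to bound $|\tilde\ell|\le|\ell_J|+|\Delta|+|\Delta'|$. Lemma~\ref{lem:circle}(a) handles $\Delta$. We have $|\Delta'|\le g_1+g_4$ unless $a$ or $b$ is irregular. By \eqref{eq:cross} and \eqref{eq:irr}, that has probability $O(\beta_J+\zeta_J)$.

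\paragraph{Proof of (c).} Draw $x$ uniformly from $[-g,g]$ and $s$ uniformly from $J$, and set
\[
\hat\ell=\tilde\ell+g\operatorname{sign}(\Delta-x)+\operatorname{clip}_{[-g,g]}\bigl(|J|(\dot\phi(s)-\dot\phi(a))\bigr).
\]
The second term has mean $\Delta$. To evaluate it, compute $I_1,I_2,I_4,\dots$ until one excludes $x$, giving up at $n=N^4$. We go beyond $I_n$ with probability at most $|I_n|/2g$. By Lemma~\ref{lem:circle}(b) and \eqref{eq:incr}, $\E_{\sP''_J}|I_n|\lesssim\Lambda^2\gamma_J/n$. Since $\sQ_J\le e^4\sP''_J$ on the paths in question, this gives the query bound. Wrong or missing signs add bias at most $N^{-2}$.

For the third term, compare \eqref{eq:regular} at a regular time with \eqref{eq:regular} at $a$ and at $b$. This shows that every slope at a regular time, and every chord slope between two regular times, lies in
\[
[\dot\phi(a)-3C_3\Lambda R,\ \dot\phi(b)+3C_3\Lambda R].
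\]
So clipping is inactive at regular times. These form a closed set containing $a$ and $b$, and over each gap in this set the unclipped quantity has average in $[-g,g]$. The bias is therefore at most $2g$ times the fraction of irregular times. Now apply \eqref{eq:irr2}.
\end{proof}

\subsection{Sampler and counting argument}\label{sec:sampler}

The following procedure turns a path with law $\sP_J$ into one with law close to $\sQ_J$. Its loop is a randomized form of cycle walking~\cite{BR}.

\medskip\noindent\textsc{Refine}$(J)$:
\begin{enumerate}
\item With probability $1-G_J$, return at once.
\item If $J$ is a leaf, redraw $y_b$ with density proportional to $1+\ell^\circ/G_J$ relative to $\sP_J$, by rejection sampling, and return.
\item Otherwise, repeat:
\begin{enumerate}
\item Call \textsc{Refine}$(J_1)$. If it did not return at once, redraw the path on $J_2$ from $\nu^a$.
\item With probability $(1-e^{\ell_*})_+$, redraw the path on $J_2$ from the law proportional to $(\sP''_J-\sP'_J)_+$, given the path until $c$.
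\item Call \textsc{Refine}$(J_2)$.
\item Return with probability $1-(1-G_J)e^{-\ell_J}$, evaluated on the current path.
\end{enumerate}
\end{enumerate}

Step 3(b) is a maximal coupling of two known product processes. To implement Step 3(d), write $G=G_J$ and return if $G=1$. Otherwise do the following with probability $G'=\min(1,2G)$. Draw $l\ge1$ with probability $1/((e-1)\,l!)$, take $l$ independent copies of $\hat\ell$, and put $E=-(e-1)\prod_i(-\hat\ell_i)$. Return with probability $(G+(1-G)E)/G'$.

We have $|E|\le G/2$, so this last number lies in $[0,1]$. Also $\E E=1-e^{-\E\hat\ell}$, so the error in the return probability is at most a constant times the bias of $\hat\ell$.

An epoch draws the start of the root interval from the bridge given $Y_2$. It then draws a product proposal, refines the root, and draws $Y_3$ from the bridge given the endpoint.

\begin{proposition}\label{prop:epoch}
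An epoch can be killed with probability $O(\Lambda^2(K+\Lambda)/R^2)$ so that the surviving output measure is at most the law of $Y_3$. Until it ends or is killed, it makes $\Lambda^{O(1)}(R+K/R)$ queries and $O(N)$ loop iterations in expectation.
\end{proposition}

\begin{proof}
Kill the run if its starting point is not calm, if a test meets an exceptional event, or if a call returns a path that is not calm at $b$. Couple Step 3(d) with an exact coin and kill on disagreement. At a leaf, let $\widehat\sQ_J$ be the output law on input $\sP_J$, and kill the output with probability $(1-d\sQ_J/d\widehat\sQ_J)_+$.

Fix the seeds. The \emph{occupation measure} of a step is the expected number of visits to it, as a measure on paths. We claim that if calls to $J$ have occupation measure at most $\sP_J$, then its returns have occupation measure at most $\sQ_J$, and calls to each child $J_i$ have occupation measure at most $\sP_{J_i}$.

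This holds at leaves by construction. At an internal node, induction shows that the kernel $\mathsf T$ of Steps 3(a)--(c) takes $\sP_J$ to measures below $\sP'_J$, $\sP''_J$ and $\sQ_J$ in turn. Let $\mathsf S=\min((1-G_J)\sP_J,\sQ_J)$. The measure $\mu_n$ entering iteration $n$ satisfies
\[
\mu_0\le\sP_J-\mathsf S,\qquad\mu_{n+1}\le(\mu_n\mathsf T)\,\frac{d\mathsf S}{d\sQ_J}.
\]
Induction on partial sums gives $\sum_n\mu_n\le\sP_J$. The returns have measure at most $\mathsf S+(\sQ_J-\mathsf S)$. This proves the claim, and so the bounds hold throughout the tree.

We may therefore sum the errors in Proposition~\ref{prop:cert} and \eqref{eq:leaf} once per node. By \eqref{eq:budget} this bounds the killing probability. Each loop has at most one iteration in expectation.

Oracle answers are cached while the path is unchanged. Apart from the estimates $\hat\ell$, the loop at $J$ needs new queries only when it starts, when a child fails to return at once, or when Step 3(b) redraws. Each such event costs $O(\Lambda)$ queries, as does a leaf redraw in expectation. The expected number of these events is $O(\sum_J(\E_{\sP_J}G_J+\zeta_J))$. Now use Proposition~\ref{prop:cert}(b,c) and \eqref{eq:budget}.
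\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from $N(0,TI)$ at the original time $T=\epsilon^2/(100d)$. Its KL divergence from $Y_T$ is at most $Td/2$. After $O(\Lambda)$ epochs we reach $T\ge C\log(dS/\epsilon)$. Output the largest coordinate of each token, which equals the clean token everywhere except with probability $dSe^{-T/4}$.

Average Proposition~\ref{prop:epoch} over $Y_{T_0}$. The total error is at most $\epsilon/4$, and the expected number of queries before killing is at most $\bar n=\Lambda^{O(1)}R$. Rejection sampling in Step 3(b) takes at most one trial per node in expectation. Abort after $4\bar n/\epsilon$ queries or $N^{O(1)}$ operations. By Markov's inequality the error stays below $3\epsilon/4$. Killed runs now add only $O(\bar n)$ to the expected number of queries.

\paragraph{Score error.} Let the oracle have error at most $e^{-\Lambda}$, and project its answers onto the product of simplices. Couple the two samplers until their states first differ. Up to negligible mass, every relevant query of the exact sampler has occupation measure at most $N^{O(1)}$ times the law of the corresponding $Y_t$. This is immediate for true prefixes and leaf proposals. For $\hat\ell$, it follows from \eqref{eq:leap} and the comparison with $\tilde\theta_s$.

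For $G_J$, add the terms in a suitable order and stop when the total reaches $1$, since later answers then cannot matter. Under $\sP_J$ use the order $G_{J_1},g_1,g_2,g_3,g_4$. The proof of Proposition~\ref{prop:cert}(a) bounds the law of $y_c$ after the first term, that of $\theta_a$ after the second, and that of $y_b$ after the third. Under $\sQ_J$ put $g_3$ before $g_2$, which bounds the law of $\theta_a$.

So all relevant answers have negligible error outside a negligible event. The tilts used by the sampler have entries $O(\sqrt\Lambda)$ and amplify errors by at most $N^{O(1)}$. Every branch is a random choice whose probability, weighted by its occupation measure, then changes negligibly. Thus the coupling fails before killing with negligible probability.

\paragraph{KL divergence.} Let $\widehat q$ have total variation error $\epsilon'$. The sampler of~\cite[Section 4]{CW} has output law $\tilde q$ with $\KL(q\|\tilde q)\le\epsilon/4$ and uses $\widetilde O((1+D)/\epsilon)$ queries. Run it with probability $p=\epsilon/(8+8D)$, and run ours otherwise. Apply the log-sum inequality to $q=\min(q,\widehat q)+(q-\widehat q)_+$, and use $x(\log x-1)_+\le x\log x-x+1$. This gives
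\[
\KL\bigl(q\,\|\,(1-p)\widehat q+p\tilde q\bigr)\le2p+\epsilon'\log(e/p)+\KL(q\|\tilde q).
\]
Take $\epsilon'=\epsilon/(2\log(e/p))$.
\end{proof}

\section{$\widetilde\Omega(\sqrt D)$ lower bound for every corruption process}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a tokenwise corruption process, $\eta\in(0,1/2)$ and $C\le D\le d$. Suppose an algorithm achieves total variation error at most $1/2$ for every $q$ with $\DTC(q)\le D$ and every oracle with error $\eta$. Then on some instance it makes $\Omega(\sqrt{D/\log(D/\eta)})$ queries in expectation.
\end{theorem}

We follow~\cite{XP}. The argument extends to all channels once the critical window is defined from the posterior at the query point.

\subsection{Oracle construction}

Let $n=\lfloor D\rfloor$ and $L=C\log(n/\eta)$. Draw an integer $k$ uniformly from $[n/4,n/2]$, and draw $2^k$ independent uniform codewords in $\{0,1\}^n$. Let $q$ be their empirical measure, padded with constant tokens. Then $\DTC(q)\le D$.

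Under the uniform prior on $\{0,1\}^n$, any query has a product posterior $\pi$. Call its marginals the \emph{null answer}. Queries of zero likelihood receive a fixed answer. Put $\imath(z)=\log(2^n\pi(z))$, $I=\E_\pi\imath$ and $\omega=C\sqrt{nL}$. Under $\pi$, the variables $-\log\pi_i(z_i)$ are independent with tails at most $2e^{-x}$. So for $L\le n$, Bernstein's inequality gives
\begin{equation}\label{eq:window}
\pi(|\imath-I|>\omega)\le e^{-L}.
\end{equation}

A query is a \emph{hit} if some codeword has $\imath\ge I-\omega$. A level is \emph{good} if a corrupted sample of $q$ fails to be a hit with probability at most $\eta^2/(4n)$. The oracle gives the null answer if it is within $\eta/2$ of the truth, or if the level is good and the query is not a hit. Otherwise it answers exactly. Its mean squared error is at most $\eta^2/4+\eta^2/2$ at every level.

\subsection{Indistinguishability}

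\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that any fixed query receives a non-null answer with probability $O(\sqrt{L/n})$. We may assume $L\le n$. The event $|k\log2-I|\le2\omega$ has probability $O(\sqrt{L/n})$, which leaves two cases.

Suppose $k\log2<I-2\omega$. A uniform word has $\E e^{\imath}=1$, so a hit has probability at most $e^{-\omega}$. Averaged over the code, a sample of $q$ is uniform. By \eqref{eq:window} and Markov's inequality, the level fails to be good with probability at most $4ne^{-L}/\eta^2\le1/n$.

Suppose $k\log2>I+2\omega$. The true marginals are ratios of the averages of $e^{\imath(z)}z_i$ and $e^{\imath(z)}$ over the code. Truncate at $\imath\le I+\omega$ and bound the variance. Each average is then within $2e^{-L}+e^{-\omega/2}$ of its mean in $L^1$. So the truth is within $\eta/2$ of the null answer except with probability $1/n$.

Now suppose the algorithm makes at most $T$ expected queries on each instance. Stop it after $10T$ queries, and couple it with a run that receives only null answers. That run is independent of the code, and it outputs a codeword with probability at most $2^{-n/2}$. The real output is therefore a codeword with probability at most $\frac1{10}+2^{-n/2}+O(T\sqrt{L/n})$. This must be at least $1/2$.
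\end{proof}

\section{Denoising can be hard near a single channel}\label{sec:comp}

Fix $S$. Identify a channel $W$ on $[S]$ with the law $\mu_W$ of its posterior $\pi$ under the uniform prior. Under weak convergence, channels form a compact space. A channel is \emph{useless} if its output is independent of its input. It is \emph{nontrivial} if it is not useless and its output does not always determine its input. A denoiser for $W$ receives the vectors $\pi$ of the $d$ tokens to polynomially many bits.

\begin{theorem}\label{thm:comp}
Assume one-way permutations secure against polynomial-size circuits. Let $W_0$ be nontrivial, and let $\mathcal F$ be a closed set of channels with $W_0\notin\mathcal F$. There are $\eta_0>0$ and efficiently samplable distributions on $[S]^d$, for a polynomially growing sequence of lengths $d$, such that:
\begin{enumerate}
\item[(a)] for every $W\in\mathcal F$, a polynomial-time denoiser has error $e^{-d^{\Omega(1)}}$, with both bounds uniform in $W$;
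\item[(b)] for $W_0$, every polynomial-size denoiser has error at least $\eta_0$ for all large $d$.
\end{enumerate}
\end{theorem}

With their endpoints included, the masked, uniform and Gaussian channels form three closed curves. These meet only at the endpoints: in between, only masking can produce a point-mass posterior, and only Gaussian noise has a nonatomic $\mu_W$. Take $W_0$ on one curve and let $\mathcal F$ be the union of the other two. Concatenating independent samples from the resulting distributions realizes all eight patterns of easy and hard processes.

\subsection{Threshold encodings}

Let $\alpha$ be a fully supported prior with dyadic rational weights, and let $a\in[S]$. Put $\chi(x)=1$ if $x=a$ and $\chi(x)=-1$ otherwise. For $x\sim\alpha$ and its channel output $y$, define the \emph{test}
\[
g(W)=\E\bigl[\E[\chi(x)\mid y]^2\bigr]=1-4\alpha_a+4S\alpha_a^2\int\frac{\pi_a^2}{\ip{\alpha,\pi}}\,d\mu_W .
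\]
Tests are continuous, take values in $[0,1]$, and are minimized by the useless channel.

\begin{lemma}\label{lem:tests}
The values of all tests determine the channel.
\end{lemma}

\begin{proof}
By continuity and homogeneity they determine the integral for all positive vectors $\alpha$. Its derivatives at the all-ones vector give every moment of $\pi_a^2\,d\mu_W$. Summing over $a$ determines $|\pi|^2d\mu_W$, and hence $\mu_W$.
\end{proof}

Let $n$ be the security parameter. To write a bit \emph{loudly}, write $n$ copies of $a$ or of $a'$ according to its value, for each pair $a<a'$. On any compact set of channels that excludes the useless one, loud bits can be decoded with error $e^{-\Omega(n)}$.

Fix $\delta>0$, a test $g$ and a threshold $\theta\in(0,1)$. Put $k=\lceil(C/\delta)\log n\rceil$. The encoding $\mathrm{Enc}_{g,\theta}(b)$ of $b\in\{\pm1\}$ consists of $\Theta(\theta^{-k})$ independent groups. Each group contains $k$ independent tokens $x_i\sim\alpha$ and the bit $b\prod_i\chi(x_i)$, written loudly.

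\begin{lemma}\label{lem:enc}
If $g(W)\le\theta-\delta$, the corrupted encodings of $+1$ and $-1$ are within $n^{-2}$ in total variation. If $g(W)\ge\theta+\delta$ and loud bits are decodable, then $b$ is efficiently decodable with error $e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Let $b$ be uniform and reveal the loud bits. One group gives a posterior mean $\rho$ for $b$ with $\E[b\rho]=\E\rho^2=g(W)^k$. So it carries at most $g(W)^k$ nats about $b$. The groups are independent given $b$, so in the first case the total information is $O((1-\delta)^k)$. Apply Pinsker's inequality. In the second case, output the sign of $\sum\rho$. By Bernstein's inequality it is wrong with probability $\exp(-\Omega((1+\delta)^k))$.
\end{proof}

\subsection{The construction and its analysis}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Add the useless channel to $\mathcal F$. By Lemma~\ref{lem:tests} and compactness, there are finitely many tests $g_j$ and a $\delta>0$ such that every $W\in\mathcal F$ has $|g_j(W)-\theta_j|>2\delta$ for some $j$, where $\theta_j=g_j(W_0)$.

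Let $f$ be a one-way permutation. For uniform $z=(b,u,r)$ of total length $n$, put $\mathrm{Com}(z)=(f(u),r,b\oplus\ip{u,r})$. This determines $z$. By the Goldreich--Levin theorem~\cite{GL}, no polynomial-size circuit predicts $b$ from it with constant advantage. Since $W_0$ is nontrivial, there are two symbols whose output laws share a component of some mass $p>0$. A sample has three parts.
\begin{enumerate}
\item Each bit of $z$ is encoded by $\mathrm{Enc}_{g_j,\theta_j+\delta}$, for every $j$ with $\theta_j+\delta<1$.
\item Each bit of $\mathrm{Com}(z)$ is written as one parity of random shares. There are $n$ shares for every $j$ with $\theta_j>\delta$, and these are encoded by $\mathrm{Enc}_{g_j,\theta_j-\delta}$.
\item A last token is one of the two symbols above, according to $b$.
\end{enumerate}

\paragraph{Easy channels.} Let $W\in\mathcal F$. Suppose first that $g_j(W)<\theta_j-2\delta$ for some $j$. Then the shares for $j$ are hidden, and revealing one clean token affects at most one of them. Posterior means multiply under parity. So for each $i$, the joint law of $X_i$ and the observation is within $e^{-\Omega(n)}$ of its law when all shares are independent and uniform. Hence the two models have the same posterior marginals up to expected error $e^{-\Omega(n)}$. The factor graph of the second model is a forest whose only large factors are parities. Belief propagation computes its marginals in polynomial time.

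Otherwise $g_j(W)\ge\theta_j-2\delta$ for all $j$. These inequalities define a compact set that excludes the useless channel, so loud bits are decodable. Some $j$ has $g_j(W)>\theta_j+2\delta$, so we can decode $z$ from the first part. Given $z$, the factor graph is again such a forest. This proves (a).

\paragraph{The hard channel.} Under $W_0$, every share is decodable. So the observation determines $b$, and the true posterior of the last token is within $o(1)$ of a point mass on average. A denoiser with mean squared error at most $p/100$ would therefore recover $b$ except with probability $p/25+o(1)$.

Condition on the last output coming from the shared component. The failure probability is then at most $1/25+o(1)$. By Lemma~\ref{lem:enc}, replacing $z$ in the first part by an independent string changes the observation by $o(1)$ in total variation. The resulting observation can be generated from $\mathrm{Com}(z)$ alone, with the channel's randomness hardwired. This contradicts the unpredictability of $b$, and proves (b).
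\end{proof}

\section{Outlook}

At constant error, the best worst-case number of forward passes over all tokenwise corruption processes is $\widetilde\Theta(\sqrt{\DTC})$, and one-hot Gaussian diffusion attains it. The cost of a single pass admits no such ranking.

Several questions remain. We do not know whether uniform diffusion attains the square-root rate on small alphabets, since both of our legs move continuously through the space of observations. We have not shown that the factor $\epsilon^{-1/2}$ is necessary. Our logarithmic factors and score accuracy requirement are far from optimized, and the sampler needs an upper bound on $\DTC(q)$. Finally, Theorem~\ref{thm:comp} shows that any general comparison of denoising costs must assume some structure in the data. It would be useful to find such an assumption that holds for text.

\appendix
\section{Deferred proofs}\label{app}

Write $w_t=w(Y_t)$ and $m_t=m(Y_t)$. For a product prior with denoiser $m'$ and posterior covariance $\sC'$, It\^o's formula along the true process gives
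\begin{equation}\label{eq:ito}
dm'=\sC'\bigl(dW+(m-m')\,dt\bigr).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moments}}

By \eqref{eq:ito}, $dw=M\,dW-\sC_\nu w\,dt$. This bounds the first term of \eqref{eq:incr}. It also gives $\frac d{dt}\E|w_t|^2\ge\E\|M\|_F^2-\E|w_t|^2$. By Girsanov's theorem $\int_0^8\E|w_t|^2dt=2K$, so some $t\in[7,8]$ has $\E|w_t|^2\le2K$. Integrating up to that time proves $\int_0^7\cE\lesssim K$.

Likewise $dw^s=(\sC-\sC^s)\,dW-\sC^sw^s\,dt$, where $\sC^s=\nabla m^s$ and $w^s(Y_s)=0$. The off-diagonal blocks of $\sC-\sC^s$ are those of $M$. A diagonal block of a posterior covariance is $\lambda\operatorname{diag}(m_i)-m_im_i^\top$, an $O(1)$-Lipschitz function of the token mean. So $\|\sC-\sC^s\|_F^2\le\|M\|_F^2+C|w^s|^2$, and Gr\"onwall's inequality completes \eqref{eq:incr}.

Finally, $\operatorname{tr}M=|m_\nu|^2-|m|^2=-\ip{w,m+m_\nu}$. Condition on $X$ and apply (F3) to $v(z)=w(tX+\sqrt t\,z)/\sqrt t$. This gives
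\[
\E\bigl(\ip{w,Y_t/t+m_\nu}-\ip{w,X-m}\bigr)^2\le\cE(t).
\]
The second inner product is centered given $Y_t$, so the cross term vanishes. This is \eqref{eq:stein}. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}

Assume $\zeta_J\le1$. Call a random variable \emph{small} if its $L^1$ norm is $O(\zeta_J/|J|)$. For $t\in\{a,c,b\}$, the numbers $\sqrt{\cE(t)}$, $|J|\cE(t)$ and $\int_J\cE$ are small.

Take $(s,t)=(a,c)$ or $(c,b)$ under the true law. By \eqref{eq:stein}, $\ip{w_s,m_t-m_s}$ is small, since $m_t$ has conditional covariance at most $\sC(Y_s)$. By \eqref{eq:ito} and \eqref{eq:incr}, $\ip{w_s,m'(Y_t)-m'(Y_s)}$ is small for both $m'=m_\nu$ and $m'=m^s$. Using \eqref{eq:incr} once more, we find that
\begin{equation}\label{eq:small}
|w_t|^2-|w_s|^2\quad\text{and}\quad\ip{w_t,w^s(Y_t)}\quad\text{are small.}
\end{equation}

With all functions evaluated at $\theta_t$,
\[
2\dot\phi(t)=\ip{w,\theta_t/t+m_\nu}+|w|^2+\Bigl\langle w,\frac{V-\theta_t}{5-t}-m\Bigr\rangle .
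\]
Consider $t=a$ under $\sP''_J$ and $t=b$ under $\sQ_J$. In both cases $(\theta_t,y_c)$ has the true law of $(Y_t,Y_c)$. So the first term is small by \eqref{eq:stein}, and the second is $|w(y_c)|^2$ plus a small variable.

For the third term at $t=a$, condition on $(\theta_a,y_c)$. Then $V$ has the same mean as the true $Y_5$, and covariance $O(I)$. The term therefore has second moment $O(\E\,w^\top(\sC+I)w)=O(\cE(a))$. At $t=b$, condition on the path. The term then has mean $-\ip{w,w^c}$ and variance $O(|w|^2)$, so it is small by \eqref{eq:small}.

Thus $2\dot\phi(t)-|w(y_c)|^2$ is small in both cases. Multiply by $|J|$, truncate at $1$, and use $\TV(\sP''_J,\sQ_J)\lesssim\zeta_J$. \qed

\end{document}
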